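# Convolutive Bounded Component Analysis of Non-Stationary Dependent Sources: Nearly Matching Root-Exponential Bounds on the Record Length

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convolutive Bounded Component Analysis (BCA) aims to separate bounded sources that may be dependent and non-stationary. Its deterministic guarantees assume that the record contains all $2^n$ vertices of a box, where $n$ is the number of sources times the length of the overall response. This article asks how long a record is really needed. We consider noiseless, FIR-equalizable mixtures in which each source sample, given all earlier samples, has a density within a fixed factor $\kappa$ of the uniform density. A criterion based on the sharpness of the output's edge separates all such sources to peak distortion $\eta$ from $e^{O(\sqrt n)}\eta^{-O(1)}$ samples. Conversely, every method needs $e^{\Omega(\sqrt{n/\log n})}$ samples in the worst case to reach distortion $n^{-5}$, even for two sources and any fixed $\kappa>1$. For instantaneous mixtures of $p$ sources, even constant distortion requires $e^{\Omega(\sqrt p)}$ samples. If instead each sample attains both of its bounds with conditional probability bounded below, polynomially many samples give exact separation. The results concern record length, not computing time.

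**Index Terms**—Bounded Component Analysis, Convolutive Blind Source Separation, Dependent Sources, Non-Stationary Sources, Sample Complexity.

## I. INTRODUCTION

Blind Source Separation (BSS) is the recovery of signals from their mixtures when the mixing system is unknown. Some property of the sources must make up for the missing knowledge. Independent Component Analysis uses independence [2], and an instantaneous mixture of independent uniform sources can be learned from polynomially many samples [3].

Boundedness is another such property. It was used together with independence in [4]–[6]. Cruces [7] showed that independence can be dropped when the joint support is a product set, which led to Bounded Component Analysis (BCA). Erdogan gave a geometric formulation in [8]. Inan and Erdogan extended it to convolutive mixtures, first for stationary sources [9] and then for non-stationary ones [1]. Their simulations also indicate an advantage on short records of digital communication sources.

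The guarantees in [1] assume that the windows of $n$ source samples visit every vertex of their bounding box. This takes at least $2^n$ windows, even if the vertices need only be approached. For instantaneous mixtures, the assumption has been weakened to geometric scattering conditions [10], [11]. Other approaches to dependent sources impose zero patterns on moments or cumulants [12], [13], or use finite alphabets [14]–[16]. These works do not determine how much data is needed when a bounded source may react to its own past and to the other sources.

In this article, we study that question under a causal non-degeneracy condition: given the past, the next sample has a density bounded above and below on its interval. This is a continuous version of the source model of Santha and Vazirani [17], and it is related to the adaptive smoothed model of [18]. It requires no stationarity, ergodicity or mixing. The contributions are:

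1) An edge criterion separates every such source system, through every equalizable FIR channel, from $e^{O(\sqrt n)}\eta^{-O(1)}$ noiseless samples, where $\eta$ is the permitted distortion.
2) At distortion $n^{-5}$, the exponent is optimal up to a factor $\sqrt{\log n}$, for any number $p\ge2$ of sources. Thus no method has a record length guarantee polynomial in $n$ and $1/\eta$, even if all conditional densities are within one percent of uniform.
3) For instantaneous mixtures, the logarithm disappears and the lower bound holds at constant distortion.
4) If the conditional laws instead have mass bounded below at both endpoints, a polynomial record gives exact separation. This is a provable advantage of digital and clipped sources.

The square root has a simple explanation. To pass off a mixture as a source over $N$ samples, the sources must steer it to an edge with precision about $1/N$ and failure probability about $1/N$. This takes about $\log N$ halvings of the error, and each reliable halving uses about $\log N$ filter taps. The deception is therefore possible roughly when $\log^2N\le n$. Correcting an error through shrinking coefficients is an old idea in feedback coding [19] and A/D conversion [20], and our feedback rule is akin to self-balancing walks [21]. The additional difficulties here are that many shifts of one filter must be steered at once, and that the false sources must also satisfy the causal condition.

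Section II describes the setup. Section III gives the separation results and Section IV the lower bounds. Section V contains examples, and Section VI concludes. The proofs are in the Appendix.

*Notation:* Logarithms are natural, $\|\cdot\|_r$ is the usual $r$-norm, and $k$ is the time index.

## II. CONVOLUTIVE BOUNDED COMPONENT ANALYSIS SETUP

The signal model is that of [1].

- There are $p$ real sources $\mathbf s(k)\in[-1,1]^p$, $k=1,\dots,N$. Unknown scales can be absorbed in the channel, and our criteria ignore offsets.
- The $q$ mixtures are $\mathbf y(k)=\sum_{l=0}^{L-1}\mathbf H(l)\mathbf s(k-l)$, for $k=L,\dots,N$.
- An extractor $\mathbf w$ of length $M$ produces
$$o(k)=\sum_{l=0}^{M-1}\mathbf w^T(l)\mathbf y(k-l)=\mathbf g^T\tilde{\mathbf s}(k),\qquad k=P,\dots,N .$$
Here $P=L+M-1$, and the *window* $\tilde{\mathbf s}(k)$ lists the $n=pP$ source samples of times $k-P+1,\dots,k$. There are $T=N-P+1$ windows.
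- An extractor is *perfect* if $\mathbf g$ has exactly one non-zero entry. We assume that the channel is *equalizable*: each source has a perfect extractor of length $M$.

Accuracy is measured by the peak distortion
$$\mathcal D(\mathbf g)=\frac{\|\mathbf g\|_1-\|\mathbf g\|_\infty}{\|\mathbf g\|_\infty}.$$
An *$\eta$-separator* consists of $p$ extractors with $\mathcal D\le\eta<1$ whose largest coefficients belong to different sources.

Order the samples by time, and within a time by source index. Windows are listed in this order. We replace the vertex assumption (A1) of [1] by one of the following.

**Assumption (A2):** Given all earlier samples, each sample has a density between $1/(2\kappa)$ and $\kappa/2$ on $[-1,1]$, where $\kappa>1$.

**Assumption (A3):** Given all earlier samples, each sample equals $1$ with probability at least $\delta$, and equals $-1$ with probability at least $\delta$, where $\delta>0$.

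The conditional laws may depend in any way on time and on the past. Under (A2), every window has the full box as its support, so the domain separability condition of BCA holds exactly.

## III. BLIND SOURCE EXTRACTION AND SEPARATION

We first introduce a criterion for extraction under (A2). We then derive a separator from it, and finally treat (A3).

### A. Criterion

Let $\hat{\mathcal R}(o)=\max o-\min o$. For a resolution $\varepsilon>0$, define
$$J_\varepsilon(\mathbf w)=\inf_{\varepsilon\le t\le1}\ \frac{\#\{k:\ o(k)\ge\max o-t\,\hat{\mathcal R}(o)\}}{tT},\tag{1}$$
with $J_\varepsilon=0$ for a constant output. The value is large when the output keeps a positive density all the way to its upper edge.

**Theorem 1:** For every $\kappa>1$ there is a constant $C$ with the following property. Let
$$0<\eta\le\tfrac1{50},\qquad \Lambda=C\big(\sqrt n+\log(1/\eta)\big),\qquad \varepsilon=e^{-3\Lambda},\qquad N\ge e^{21\Lambda}.$$
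Under the setup of Section II and (A2), with probability at least $1-\eta$:

(a) every perfect extractor has $J_\varepsilon\ge1/(8\kappa)$;

(b) every extractor with $J_\varepsilon\ge1/(8\kappa)$ has $\mathcal D(\mathbf g)\le\eta$.

*Proof:* See Appendix A.

In particular, every global maximizer of (1) has distortion at most $\eta$.

### B. Algorithm

Accept the extractors with $J_\varepsilon\ge1/(8\kappa)$, and rescale each output affinely so that its extremes are $\pm1$. Call two outputs *alike* if, after a possible sign change and a shift by fewer than $P$ samples, they differ by at most $1/4$ at all common times. Return a maximal family of accepted extractors no two of which are alike.

**Corollary 1:** Under the hypotheses of Theorem 1, with probability at least $1-\eta$ this family is an $\eta$-separator. Each rescaled output is then within $5\eta$ of a signed, delayed source at every time.

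*Proof:* See Appendix A.

### C. Extension to Sources That Attain Their Bounds

Let $E(\mathbf w)$ be the set of times at which the output equals its maximum. Call $\mathbf w$ *saturating* if its output is not constant and $|E(\mathbf w)|\ge\delta T/2$. Say that $\mathbf w'$ *improves* $\mathbf w$ if $|E(\mathbf w')|>|E(\mathbf w)|+P$ and some shift of $E(\mathbf w')$ by fewer than $P$ samples contains all but at most $P$ elements of $E(\mathbf w)$.

**Theorem 2:** Assume the setup of Section II and (A3). Let $0<\alpha<1$ and $N\ge C_\delta\, nP\log(2n/\alpha)$, where $C_\delta$ depends only on $\delta$. With probability at least $1-\alpha$, the perfect extractors are exactly the saturating extractors that no saturating extractor improves. A maximal family of them, no two alike, is a perfect separator.

*Proof:* See Appendix B.

No finite alphabet is needed. Between the endpoints, the conditional laws are unrestricted.

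## IV. LOWER BOUNDS ON THE RECORD LENGTH

We now show that (A2) allows no comparable guarantee. Each bound exhibits two systems that produce the same record but need different separators.

### A. Convolutive Mixtures

**Theorem 3:** For every $\kappa>1$ there are $c>0$ and $n_0$ with the following property. Let $p,L\ge2$, $M=L$ and $n=p(2L-1)\ge n_0$. There are two equalizable $p\times p$ channels $\mathbf H,\mathbf H'$ of length $L$ such that:

(a) no FIR system of any length is an $n^{-5}$-separator for both;

(b) for every $N$, there are source arrays $\mathbf s,\mathbf u$ on one probability space, each satisfying (A2), for which the records $\mathbf H*\mathbf s$ and $\mathbf H'*\mathbf u$ are identical with probability at least
$$1-N\exp\big(-c\sqrt{n/\log n}\big).$$

*Proof:* See Appendix C.

Ill-conditioning plays no role: $\mathbf H'$ is a diagonal matrix of delays, and $\mathbf H$ is a small perturbation of it.

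### B. Many Sources

**Theorem 4:** For every $\kappa>1$ there is $c>0$ such that, for all large $p$, there are two invertible instantaneous $p\times p$ channels with no common $1/4$-separator. For every $N$, they produce identical records with probability at least $1-Ne^{-c\sqrt p}$ from two suitably coupled source arrays satisfying (A2).

*Proof:* See Appendix D.

### C. Complexity Analysis

Let $N^*$ be the least record length at which some procedure returns an $\eta$-separator with probability at least $2/3$, for all equalizable channels and all sources satisfying (A2). If two systems without a common $\eta$-separator give the same record with probability $0.9$, every procedure fails on one of them with probability at least $0.45$. Hence:

**Corollary 2:** Fix $\kappa>1$. For $p\ge2$, $M=L\ge2$, $\eta=n^{-5}$ and large $n$,
$$c\sqrt{n/\log n}\ \le\ \log N^*\ \le\ C\sqrt n .$$
For $M=L=1$, $\eta=1/4$ and large $p$, we have $c\sqrt p\le\log N^*\le C\sqrt p$. The constants depend only on $\kappa$.

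## V. EXAMPLES

*Sources covered.* Let the next sample have density proportional to $e^{ax}$ on $[-1,1]$, where $a$ is any function of time, of the past and of a hidden state, with $|a|\le a_0$. Then (A2) holds with $\kappa=e^{2a_0}$. Assumption (A3) covers PAM streams whose two extreme symbols always have conditional probability at least $\delta$. It covers QAM streams in the same way, with real and imaginary parts treated as separate sources. The Copula-t sources simulated in [1] are not covered, since their conditional densities are not uniformly bounded.

*The edge of a mixture.* The sum of two independent uniform samples has mass of order $t^2$ within $t$ of its maximum, while a source has mass of order $t$. Dependent sources can hide this difference by steering a long sum towards an artificial edge. Theorem 1 shows that they cannot hide it at every scale down to $e^{-O(\sqrt n)}\eta^{O(1)}$.

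## VI. CONCLUSION

For sources with bounded causal conditional densities, the worst-case record length for separation to distortion $n^{-5}$ is $\exp(n^{1/2+o(1)})$. This is far below the $2^n$ of the vertex assumption, but it is not polynomial. Conditional mass at the endpoints makes it polynomial.

Three questions remain. One is the factor $\sqrt{\log n}$ in Corollary 2. Another is the record length for constant distortion when $p$ is fixed and $L$ grows. The third is computational, since we give no efficient search for the extractors of Section III.

## APPENDIX

### A. Proof of Theorem 1 and Corollary 1

The following lemma says that, at a suitable scale, a proper mixture cannot often come close to a level without sometimes crossing it.

**Lemma 1:** Let $x_1,\dots,x_n$ satisfy (A2) in this order, and put $K=\log(e\kappa)$. Let $\Lambda\ge19K\sqrt n$. Suppose that $\|\mathbf g\|_\infty=1$ and that the second largest $|g_i|$ is at least $e^{-\Lambda/2}$. There is $\theta\in[e^{-2\Lambda},e^{-\Lambda}]$, depending only on $\mathbf g,\kappa,\Lambda$, such that for every $b$,
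$$\Pr(\mathbf g^T\mathbf x\ge b-6\theta)\le e^{6\Lambda}\Pr(\mathbf g^T\mathbf x\ge b)+e^{3-\Lambda/4}\theta.\tag{2}$$

*Proof:* After sign changes, $g_i\ge0$. The variables $z_i=(1-x_i)/2$ have conditional densities in $[1/\kappa,\kappa]$ on $[0,1]$. Define
$$Z_j=\sum_{i\ge j}g_iz_i,\qquad I_j=\sum_{i\ge j}\log^+\frac{g_i}\theta,\qquad a_j=\sum_{i\ge j}\min\Big(1,\frac{g_i}\theta\Big).$$

We first choose $\theta$. The function $\psi(v)=\min(1,v)\mathbf 1\{v<e^{40K}\}$ satisfies $\int_0^\infty\psi(v)\,dv/v\le41K$. Averaging over $\log\theta\in[-2\Lambda,-\Lambda]$ gives a $\theta$ with
$$\sum_i\psi(g_i/\theta)\le41Kn/\Lambda .$$

The two largest coefficients give $I_1\ge\frac32\log(1/\theta)$. Let $j$ be the last index with $I_j\ge\frac32\log(1/\theta)$. Each term of $I_j$ is at most $\log(1/\theta)$, so $I_j\le5\Lambda$. At most $I_j/(40K)$ indices $i\ge j$ have $g_i\ge e^{40K}\theta$. Therefore
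$$Ka_j\le\Lambda/8+41K^2n/\Lambda\le\Lambda/4 .$$

Condition on $z_1,\dots,z_{j-1}$. Requiring $z_i\le\theta/g_i$ for every $i\ge j$ with $g_i>\theta$ shows that
$$\Pr(Z_j\le\theta a_j\mid z_1,\dots,z_{j-1})\ge\kappa^{-a_j}e^{-I_j}\ge e^{-6\Lambda}.\tag{3}$$
The conditional mean of $e^{-g_iz_i/\theta}$ is at most $\min(1,\kappa\theta/g_i)$. Markov's inequality thus gives
$$\Pr\big(Z_j\le\theta(a_j+3)\mid z_1,\dots,z_{j-1}\big)\le e^{3+Ka_j-I_j}\le e^{3-\Lambda/4}\theta.\tag{4}$$

For any $v$, let $F=\{Z_1-Z_j\le v-\theta a_j\}$. By (3), $\Pr(F)\le e^{6\Lambda}\Pr(Z_1\le v)$. Outside $F$, the inequality $Z_1\le v+3\theta$ implies the event in (4). Since $\mathbf g^T\mathbf x=\|\mathbf g\|_1-2Z_1$, this proves (2). ∎

*Passing to the record.* For a set $A$, let $\hat F(A)$ be the fraction of windows in $A$. Let $\bar F(A)$ be the average over $k$ of the probability that $\tilde{\mathbf s}(k)\in A$, given the samples up to time $k-P$. Inequality (2) holds for each of these conditional laws with the same $\theta$, so it holds for $\bar F$.

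Windows in one residue class modulo $P$ are disjoint. Azuma's inequality in each class gives
$$\Pr\big(|\hat F(A)-\bar F(A)|>e^{-9\Lambda}\big)\le2P\exp\big(-e^{-18\Lambda}\lfloor T/P\rfloor/2\big).$$
Use the grid of multiples of $\sigma=1/\lceil e^{3\Lambda}\rceil$. There are at most $e^{4\Lambda(n+2)}$ halfspaces $\{\mathbf g^T\mathbf x\ge b\}$ with $\mathbf g\in[-1,1]^n$ and $|b|\le n+1$ on this grid. For large $C$ we have $\lfloor T/P\rfloor\ge e^{20\Lambda}$. Hence, with probability at least $1-\eta/2$, all these halfspaces satisfy $|\hat F-\bar F|\le e^{-9\Lambda}$. Assume this event.

*Part (a).* Scale a perfect extractor so that $o$ is a signed source. For each grid value $t'\in(0,1]$,
$$\hat F(o\ge1-t')\ge t'/(2\kappa)-e^{-9\Lambda}\ge t'/(4\kappa),$$
and likewise for $-o$. So the extremes of $o$ are within $\sigma$ of $\pm1$, and $\hat{\mathcal R}(o)\ge1$. For $t\in[\varepsilon,1]$, choose $t'\in[t/2,t]$. The ratio in (1) is then at least $1/(8\kappa)$.

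*Part (b).* Suppose that $\mathcal D(\mathbf g)>\eta$, and scale to $\|\mathbf g\|_\infty=1$. The second largest magnitude exceeds $\eta/n$. For large $C$, the nearest grid vector $\mathbf g^\circ$ therefore satisfies the hypotheses of Lemma 1. Let $\theta$ be its scale and $o^\circ$ its output, so that $|o-o^\circ|\le n\sigma\le\theta$.

Choose grid values $b\in(\max o+\theta,\max o+2\theta]$ and $b'\in[b-6\theta,b-5\theta]$. Then $\hat F(o^\circ\ge b)=0$, and (2) gives
$$\hat F(o\ge\max o-2\theta)\le\hat F(o^\circ\ge b')\le e^{-9\Lambda}+e^{-3\Lambda}+e^{3-\Lambda/4}\theta\le e^{4-\Lambda/4}\theta .$$
Take $t=\theta/n\ge\varepsilon$ in (1). Since $\hat{\mathcal R}(o)\le2n$, we obtain $J_\varepsilon\le ne^{4-\Lambda/4}<1/(8\kappa)$ for large $C$. This proves Theorem 1.

*Corollary 1.* After scaling to $\|\mathbf g\|_\infty=1$, an accepted output is within $\eta$ of a signed, delayed source. Its extremes are within $2\eta$ of $\pm1$, so the rescaled output is within $5\eta$ of that source. Accepted outputs of the same source are therefore alike.

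Now fix two different sources, a sign and a relative shift smaller than $2P$. Given the past, the later of the two samples being compared differs from the signed earlier one by at least $1/2$ with probability at least $1/(2\kappa)$. By a union bound, with probability at least $1-\eta/2$ this happens for every such choice at some time in $[4P,N-4P]$. Since $1/2-10\eta>1/4$, outputs of different sources are not alike. By (a), every source is represented among the accepted outputs. ∎

### B. Proof of Theorem 2

Choose $j_0\ge2$ with $(1-\delta)^{j_0}\le\delta/8$. A *pattern* assigns values $\pm1$ to at most $j_0$ samples at fixed relative positions. Given the samples before it, a pattern on $j$ samples is matched with probability between $\delta^j$ and $(1-\delta)^j$. For large $C_\delta$, Azuma's inequality and a union bound give the following with probability at least $1-\alpha/2$.

(i) Every pattern spanning at most $3P$ times occurs at least $4P$ times inside $[3P,N-3P]$.

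(ii) Every window position takes each of the values $\pm1$ in at least $\delta T/2$ windows. Every pattern on exactly $j_0$ window positions is matched in at most $\delta T/4$ windows.

*Saturating extractors are sparse.* Fix a pattern on a set $I$ of $j_0$ window positions, and a set $\mathcal T$ of at most $n+1$ times. Call the positions before the first element of $I$ the *prefix*, and restrict all windows to the prefix and $I$. Let $U_k$ be the affine hull of the restricted windows whose times lie in $\mathcal T$ and are at most $k-P$.

Call window $k$ *exposed* if its prefix extends to a point of $U_k$ that has entries in $[-1,1]$ and does not match the pattern. This is decided before the samples in $I$ are drawn. So an exposed window matches the pattern with conditional probability at least $\delta^{j_0}$.

In a given residue class modulo $P$, the probability that there are at least $m$ exposed windows and none matches is at most $(1-\delta^{j_0})^m$. There are at most $P(2n)^{j_0}(N+1)^{n+1}$ choices of class, pattern and $\mathcal T$. With $m=O_\delta(n\log(N/\alpha))$, this happens for no choice, with probability at least $1-\alpha/2$.

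Suppose that $\mathbf g$ has at least $j_0$ non-zero entries. Let $I$ consist of the last $j_0$, with their signs as the pattern. Scan $E(\mathbf w)$ in time order, and put a time in $\mathcal T$ when its restricted window is outside the affine hull of those already chosen. Then $|\mathcal T|\le n+1$, and $\mathbf g^T\mathbf x=\max o$ on every $U_k$.

No exposed window matches, since its output would exceed the maximum. Every element of $E(\mathbf w)$ is matched, or exposed, or lies in $\mathcal T+\{0,\dots,P-1\}$. Hence, for large $C_\delta$,
$$|E(\mathbf w)|\le\delta T/4+Pm+P(n+1)<\delta T/2 .$$
So a saturating extractor has fewer than $j_0$ non-zero entries in $\mathbf g$. By (i), its set $E(\mathbf w)$ consists exactly of the windows that match their signs.

*Selection.* Perfect extractors are saturating by (ii). If a saturating extractor involves two or more samples, choose one of them. By (i), the perfect extractor of that source, with the same sign, improves it.

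Conversely, suppose that a saturating $\mathbf w'$ improves a perfect $\mathbf w$. By (i), the shifted response of $\mathbf w'$ can involve only the sample extracted by $\mathbf w$, with the same sign. But then $|E(\mathbf w')|\le|E(\mathbf w)|+P$, a contradiction. Finally, (i) shows that outputs of different sources are not alike. ∎

### C. Proof of Theorem 3

We call sources $2,\dots,p$ *helpers*. Put $\nu=p-1$, and list the helper samples in order as $x_1,\dots,x_{\nu N}$. Define
$$m=\nu(L-1),\qquad\omega=\log m,\qquad B=m/\omega,\qquad\lambda=c_0\sqrt B .$$
Then $n/6\le m\le n$. The constant $c_0\in(0,1)$ will be small in terms of $\kappa$, and $m$ will be large in terms of both. Below, $C_0$ denotes absolute constants that may change between lines.

Let $\mu_0=(1-\kappa^{-1/2})/3$. For $|\mu|\le\mu_0$, the density
$$\pi_\mu(x)=(1+3\mu x)/2,\qquad -1\le x\le1,\tag{5}$$
has mean $\mu$ and is within a factor $\sqrt\kappa$ of uniform.

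**1) The filter.** Let
$$\varphi(l)=\omega e^{l/B},\qquad h_l=\pm e^{-\varphi(l)}\quad(1\le l\le m),$$
with $h_l=0$ for $l>m$. Write $\mathbf t_l=(h_l,h_{l+1},\dots)$ for the tail at lag $l$.

For $l\le m/2+2$ we have $1\le B/\varphi(l)\le m/\omega^2$. Also $\varphi(l+i)\le\varphi(l)+2$ for $0\le i\le B/\varphi(l)$. It follows that, for $l\le m/2+1$,
$$\frac{h_l^2}{\|\mathbf t_l\|_2^2}\le\frac{h_l^2}{\|\mathbf t_{l+1}\|_2^2}\le\frac{C_0\varphi(l)}B,\qquad\text{and}\qquad\frac1{C_0\omega^2}\le\|\mathbf h\|_1\le1.\tag{6}$$

Choose the signs independently and uniformly. For $l\ne l'$, the signs of the products $h_{l+i}h_{l'+i}$ are independent, because the index pairs form disjoint paths. By Hoeffding's inequality and a union bound, some choice of signs satisfies
$$\langle\mathbf t_l,\mathbf t_{l'}\rangle^2\le6\omega\sum_{i\ge0}h_{l+i}^2h_{l'+i}^2\qquad\text{for all }l\ne l' .$$
Fix that choice. Since $|h_l|$ decreases, (6) gives, for distinct $l,l'\le m/2+1$,
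$$\cos^2\angle(\mathbf t_l,\mathbf t_{l'})\le C_0\,\omega\min\big(\varphi(l),\varphi(l')\big)/B.\tag{7}$$

For $k\le N-L+1$, put
$$r(k)=\sum_{l=1}^mh_lx_{\nu k+l}.$$
This involves only helper samples of times $k+1,\dots,k+L-1$. For larger $k$, put $r(k)=0$.

**2) The array $\mathbf s$.** Let $d(s)=1-|s|$. Draw the $s_1(k)$ independently and uniformly from $[-1,1]$. Attach hidden *levels*
$$\ell(k)=\log\frac1{d(s_1(k))}+\frac{Z_k}\lambda,$$
where the $Z_k$ are independent with density $e^{-|z|}/2$.

A time $k\le N-L+1$ is *active* if $\ell(k)>2\omega$. Its deadline $D_k$ is the least $l\ge1$ with $\varphi(l)\ge\ell(k)$, capped at $\lfloor m/2\rfloor$. An active time $k$ is *open* at position $\tau$ if $1\le\tau-\nu k\le D_k$.

Given $x_1,\dots,x_{\tau-1}$, consider the real continuation $(x_\tau,x_{\tau+1},\dots)$ of least Euclidean norm that makes $r(k)=0$ for all open $k$. Let $V_\tau$ be its squared norm and $\mu_\tau$ its first entry. If no continuation exists, put $\mu_\tau=0$. Draw $x_\tau$ from (5), with $\mu_\tau$ clipped to $[-\mu_0,\mu_0]$.

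This rule uses only levels of earlier times. So $\mathbf s$ satisfies (A2) with $\sqrt\kappa$, even when the past levels are included in the conditioning.

**Lemma 2:** With probability at least $1-3Ne^{-\lambda/4}$, we have $|r(k)|\le e\,m^2\,d(s_1(k))$ for all $k$.

*Proof:* Except with probability $Ne^{-\lambda}$, all $|Z_k|\le\lambda$. It then suffices to show $|r(k)|\le m^2e^{-\ell(k)}$. For inactive times this follows from $\|\mathbf h\|_1\le1$, or from $r(k)=0$.

*Clusters.* A cluster is a maximal chain of active times with successive gaps smaller than $L$. Its weight is the sum of its levels. Since $\log(1/d)$ is a standard exponential variable,
$$A:=\mathbb E[e^{\ell/4};\ \ell>2\omega]\le e^{-5\omega/4}\,\mathbb Ee^{7\ell/8}\le16m^{-5/4}.$$
The probability that some cluster has weight above $\lambda$ is at most
$$Ne^{-\lambda/4}\sum_{j\ge1}L^{j-1}A^j\le Ne^{-\lambda/4}.$$

Condition on levels for which all weights are at most $\lambda$. No deadline is then capped, and times from different clusters are never open together. Fix a cluster. It has $j\le\lambda/(2\omega)$ members, and $\varphi(l)\le2\ell(k)$ for each member $k$ and each $l\le D_k+1$.

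At a position $\tau$, consider the tails belonging to the open times, all starting at $\tau$ or all starting at $\tau+1$. By (7), each row of their normalized Gram matrix has absolute off-diagonal sum at most
$$C_0\sum_k\sqrt{\omega\ell(k)/B}\le C_0\lambda/\sqrt B\le\tfrac12,$$
provided $c_0$ is small. Its eigenvalues are therefore at least $1/2$. In particular, the required continuations exist.

*One step.* Let $\mathbf S$ list the partial sums of the open $r(k)$ before position $\tau$. Let $\mathbf a$ list their coefficients at $\tau$, and let $\mathbf G$ be the Gram matrix of their tails from $\tau+1$. If $x_\tau=x$, the least squared norm of the remaining continuation is
$$U(x)=(\mathbf S+x\mathbf a)^T\mathbf G^{-1}(\mathbf S+x\mathbf a).$$
Put $b_\tau=\mathbf a^T\mathbf G^{-1}\mathbf a$. The eigenvalue bound and (6) give $b_\tau\le C_0\sum_{k\text{ open}}\varphi(\tau-\nu k)/B$. Since $\varphi'=\varphi/B$, we obtain
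$$b_\tau\le C_0\lambda/B,\qquad\sum_\tau b_\tau\le C_0\lambda,\tag{8}$$
where the sum runs over the duration of the cluster.

The quadratic $x^2+U(x)$ has its minimum $V_\tau$ at $\mu_\tau$. Hence
$$U(\mu_\tau+w)=V_\tau-\mu_\tau^2-2\mu_\tau w+b_\tau w^2.\tag{9}$$
Moreover $\mu_\tau=-\mathbf a^T\mathbf G^{-1}(\mathbf S+\mu_\tau\mathbf a)$, so the Cauchy–Schwarz inequality gives
$$\mu_\tau^2\le b_\tau U(\mu_\tau)\le b_\tau V_\tau.\tag{10}$$

*Changes in the open set.* Closing a time can only reduce the least norm. At most one time opens at each position, and its partial sum is then zero. Let $\mathbf e$ be its normalized tail, and let $\rho$ be the norm of the projection of $\mathbf e$ onto the span of the other open tails. By (7) and $\varphi(1)\le2\omega$, we have $\rho^2\le C_0j\omega^2/B$.

The best continuation $\mathbf z$ for the other open times lies in that span. Let $\mathbf e_\perp$ be the component of $\mathbf e$ orthogonal to it. Then
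$$\mathbf z-\langle\mathbf e,\mathbf z\rangle\,\mathbf e_\perp/\|\mathbf e_\perp\|_2^2$$
satisfies all the constraints, and its squared norm is at most $\|\mathbf z\|_2^2/(1-\rho^2)$.

Let $\Gamma_\tau$ be the product of the factors $1/(1-\rho^2)$ incurred up to $\tau$. It depends only on the levels. Since $j^2\omega^2/B\le c_0^2$, we have $1\le\Gamma_\tau\le2$ for small $c_0$. We have shown that
$$V_{\tau+1}/\Gamma_{\tau+1}\le U(x_\tau)/\Gamma_\tau .$$

*No clipping.* Before the first clipping, $w=x_\tau-\mu_\tau$ has conditional mean zero and lies in an interval of length $2$. Hoeffding's lemma gives $\mathbb Ee^{-\mu_\tau w/\Gamma_\tau}\le e^{\mu_\tau^2/(2\Gamma_\tau)}$, conditionally on the past. By (9) and $|w|\le2$,
$$\exp\Big(\frac{V_\tau}{2\Gamma_\tau}-2\sum_{\tau'<\tau}b_{\tau'}\Big)$$
is a supermartingale when stopped at the first position with $|\mu_\tau|>\mu_0$. It equals $1$ at the start of the cluster.

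By the maximal inequality and (8), with probability at least $1-e^{-\lambda}$ we have $V_\tau\le C_0\lambda$ up to and including that position. Then (8) and (10) give $\mu_\tau^2\le C_0c_0^2<\mu_0^2$ for small $c_0$. So no clipping occurs on this event, and (9) gives $U(x_\tau)\le C_0\lambda$ throughout the cluster.

*Conclusion.* At the deadline of $k$, the partial sum of $r(k)$ can be cancelled by a continuation of norm at most $\sqrt{C_0\lambda}$. All remaining coefficients have magnitude at most $e^{-\ell(k)}$. Hence
$$|r(k)|\le\big(\sqrt{C_0\lambda m}+m\big)e^{-\ell(k)}\le m^2e^{-\ell(k)}.$$
A union bound over at most $N$ clusters completes the proof. ∎

**3) The array $\mathbf u$.** Put $\zeta=m^{-4}$ and $\xi=m^{-3/2}$. Keep the helpers, and define
$$u_1(k)=s_1(k)+\big[\zeta r(k)\text{ clipped to magnitude }\xi\,d(s_1(k))\big].\tag{11}$$
On the event of Lemma 2 the clipping has no effect, so $u_1=s_1+\zeta r$.

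We check that $\mathbf u$ satisfies (A2) exactly. For fixed $r(k)$, the map $s\mapsto u$ in (11) is a piecewise linear bijection of $[-1,1]$. Both its slope and the ratio $d(u)/d(s)$ lie in $[1-\xi,1+\xi]$. The density of $(s_1(k),\ell(k))$ is
$$f(s,\ell)=\frac\lambda4\exp\big(-\lambda|\ell+\log d(s)|\big).$$
Let $F$ be the joint density of $(s_1,\ell,x)$. The helper transitions depend on $s_1$ only through the levels. A change of variables therefore shows that $(u_1,\ell,x)$ has density $F\prod_ke^{R_k}$, where
$$e^{R_k}=\frac{f(s,\ell(k))}{f(u,\ell(k))}\frac{ds}{du},\qquad|R_k|\le\xi':=2\xi(\lambda+1).$$
Each $R_k$ is a function of $u_1(k)$, $\ell(k)$ and $r(k)$.

Order the variables causally, treating $(u_1(k),\ell(k))$ as one variable. To find the density of an initial segment, first integrate out the later values $u_1(k')$. This removes their factors $e^{R_{k'}}$, because
$$\int f(u,\ell)e^{R_{k'}}\,du=\int f(s,\ell)\,ds .$$
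So the density of the segment is its density under $F$, multiplied by the conditional expectation under $F$ of the product of the remaining factors.

Compare two segments that differ by one variable of time $k$. The factors with $k'\le k-L$ are determined by the shorter segment and cancel in the ratio. At most $L$ other factors occur in each expectation. Every successive conditional density is thus within a factor $e^{2L\xi'}$ of its counterpart under $F$.

Since $L\xi'=O(\omega^{-1/2})$, this factor is at most $\sqrt\kappa$ for large $m$. Integrating out the current level and averaging over the earlier levels preserves the bounds. Hence $\mathbf u$ satisfies (A2) with $\kappa$.

**4) The channels.** Both channels pass the helpers unchanged. Their first outputs are
$$\mathbf H:\ y_1(k)=s_1(k-L+1)+\zeta r(k-L+1),\qquad\mathbf H':\ y_1(k)=u_1(k-L+1).$$
Both are causal, have length $L$, and are equalizable with $M=L$. Their records agree on the event of Lemma 2. This proves (b), after adjusting $c$.

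For (a), put $\eta=n^{-5}$. By (6), $\zeta\|\mathbf h\|_1\ge4\eta$ for large $n$. An $\eta$-separator for $\mathbf H$ contains an extractor of source 1. Write it as $(w_1,\mathbf w_2)$, acting on $y_1$ and on the helpers, and scale it so that $\|w_1\|_\infty=1$. Viewing $\mathbf h$ as a filter on the helpers, we have
$$\|w_1\|_1\le1+\eta,\qquad\|\mathbf w_2+\zeta\,w_1*\mathbf h\|_1\le\eta.$$
Since $\|w_1*\mathbf h\|_1$ lies between $(1-\eta)\|\mathbf h\|_1$ and $(1+\eta)\|\mathbf h\|_1$, it follows that $\eta<\|\mathbf w_2\|_1<1$. Under $\mathbf H'$, the overall response is $(w_1,\mathbf w_2)$ up to a delay in the first component. Its distortion exceeds $\eta$. ∎

### D. Proof of Theorem 4

We describe one time instant and repeat it independently. With $\mu_0$ and $\pi_\mu$ as in (5), put
$$m=p-1,\qquad\gamma=m^{-1/2},\qquad\beta=8/\mu_0,\qquad h_l=\beta\gamma(1+\gamma)^{-l}.$$
Let $s_1$ and $v$ be independent and uniform on $[-1,1]$, and put $\Delta=v-s_1$. Define
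$$X_l=\frac{(1+\gamma)^l}\beta\Big(\Delta-\sum_{i\le l}h_ix_i\Big).$$
Draw helper $x_l$ from $\pi_{\mu_l}$, where $\mu_l$ is $2X_{l-1}$ clipped to $[-\mu_0,\mu_0]$. The vector $(s_1,x_1,\dots,x_m)$ satisfies (A2).

Until the first clipping,
$$X_l=(1-\gamma)^lX_0-\gamma\sum_{i\le l}(1-\gamma)^{l-i}(x_i-\mu_i),\qquad|X_0|\le\mu_0/4 .$$
The squared coefficients of the martingale differences sum to at most $\gamma$. By the Azuma–Hoeffding inequality, all $|X_l|\le\mu_0/2$ except with probability $2me^{-\mu_0^2\sqrt m/32}$. In that case $r=\sum_lh_lx_l$ satisfies $|r-\Delta|\le4e^{-\sqrt m/2}$.

Given $\Delta$ and the helpers, $s_1$ is uniform on an interval $I_\Delta$ of length $2-|\Delta|$. Let $u_1$ be conditionally uniform on $I_\Delta+\Delta$. Then $(u_1,\Delta,x)$ has the law of $(v,\Delta,x)$, so $(u_1,x_1,\dots,x_m)$ also satisfies (A2).

We can couple $u_1$ with $s_1+r$ so that they differ with conditional probability at most $|r-\Delta|/(2-|\Delta|)$. The density of $\Delta$ is $(2-|\Delta|)/4$. Therefore
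$$\Pr(u_1\ne s_1+r)\le2me^{-\mu_0^2\sqrt m/32}+4e^{-\sqrt m/2}.$$
Let both channels pass the helpers unchanged, with first outputs $s_1+r$ and $u_1$. A union bound over time gives the claim about the records.

Finally, for large $m$ we have $\|\mathbf h\|_1\ge4$ and $\|\mathbf h\|_\infty\le1/4$. Repeat the last argument of Appendix C with $\zeta=1$ and $\eta=1/4$. It gives $\|\mathbf w_2\|_1>1/4$ and $\|\mathbf w_2\|_\infty<1$. Hence no $1/4$-separator serves both channels. ∎

## REFERENCES

[1] H. A. Inan and A. T. Erdogan, "A convolutive bounded component analysis framework for potentially non-stationary independent and/or dependent sources," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[2] P. Comon, "Independent component analysis, a new concept?" *Signal Processing*, vol. 36, 1994.

[3] A. Frieze, M. Jerrum, and R. Kannan, "Learning linear transformations," *Proc. IEEE FOCS*, 1996.

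[4] S. Vembu, S. Verdú, R. Kennedy, and W. Sethares, "Convex cost functions in blind equalization," *IEEE Trans. Signal Process.*, vol. 42, 1994.

[5] C. G. Puntonet and A. Prieto, "Neural net approach for blind separation of sources based on geometric properties," *Neurocomputing*, vol. 18, 1998.

[6] D.-T. Pham, "Blind separation of instantaneous mixtures of sources based on order statistics," *IEEE Trans. Signal Process.*, vol. 48, 2000.

[7] S. Cruces, "Bounded component analysis of linear mixtures: A criterion of minimum convex perimeter," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[8] A. T. Erdogan, "A class of bounded component analysis algorithms for the separation of both independent and dependent sources," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[9] H. A. Inan and A. T. Erdogan, "Convolutive bounded component analysis algorithms for independent and dependent source separation," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, 2015.

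[10] G. Tatli and A. T. Erdogan, "Polytopic matrix factorization: Determinant maximization based criterion and identifiability," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[11] J. Hu and K. Huang, "Identifiable bounded component analysis via minimum volume enclosing parallelotope," *Proc. IEEE ICASSP*, 2023.

[12] G. Mesters and P. Zwiernik, "Non-independent components analysis," arXiv:2206.13668.

[13] Á. Ribot, A. Seigal, and P. Zwiernik, "Beyond independent component analysis: Identifiability and algorithms," arXiv:2510.07525.

[14] T.-H. Li, "Blind deconvolution of linear systems with multilevel nonstationary inputs," *Ann. Statist.*, vol. 23, 1995.

[15] F. Gamboa and E. Gassiat, "Blind deconvolution of discrete linear systems," *Ann. Statist.*, vol. 24, 1996.

[16] M. Behr and A. Munk, "Identifiability for blind source separation of multiple finite alphabet linear mixtures," arXiv:1505.05272.

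[17] M. Santha and U. V. Vazirani, "Generating quasi-random sequences from semi-random sources," *J. Comput. Syst. Sci.*, vol. 33, 1986.

[18] N. Haghtalab, T. Roughgarden, and A. Shetty, "Smoothed analysis with adaptive adversaries," *Proc. IEEE FOCS*, 2021.

[19] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[20] I. Daubechies, R. A. DeVore, C. S. Güntürk, and V. A. Vaishampayan, "A/D conversion with imperfect quantizers," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[21] R. Alweiss, Y. P. Liu, and M. Sawhney, "Discrepancy minimization via a self-balancing walk," *Proc. ACM STOC*, 2021.
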